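# Beyond Disentanglement: Identifying the Label Noise Transition Matrix from Linearly Entangled Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are too weak to provide anchor points or clusterable neighbors, the label noise transition matrix can still be identified from features that are independent given the class. Existing results of this kind need the independent features to be given. We show that they may be hidden. Suppose that each of the $K$ classes is an unknown linear mixture of finitely many independent sub-Gaussian sources. The mixing matrix, the number of sources and their distributions may all depend on the class, and there may be more sources than dimensions. We prove that one noisy label per instance identifies an invertible transition matrix, up to relabeling, if every two classes differ in more than $35K^2$ directions, however slightly. It suffices that their covariance matrices differ by a matrix of rank above $35K^2$, and $K-1$ directions do not suffice. With more than $54K^3$ directions, the clean classes are identified from unlabeled features alone. For square invertible mixing and a known bound on conditioning, we give an estimator that is consistent above $35K^2$ directions and root-$N$ consistent above $11000K^2$. The main tool is an extension of the Sylvester–Gallai rank bound for depth-3 polynomial identities to moment generating functions.

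## 1 Introduction

The noise transition matrix $T$ records how often each clean label is replaced by each noisy label. Loss correction and related methods take it as an input (Natarajan et al., 2013; Patrini et al., 2017), so it must be recovered from noisy data. Most estimators rely on features that nearly determine the clean label somewhere, either at anchor points (Liu & Tao, 2016) or among nearest neighbors (Zhu et al., 2021).

Zhu et al. (2022) observed that these estimators degrade on tabular and text data. Their remedy decouples the features by a linear map and then down-weights the uninformative coordinates. Their analysis concerns the ranking of coordinates under binary noise, and the accuracy of the final estimate still rests on clusterability. Liu et al. (2023) explained why decoupling should help: $K$ informative discrete features that are independent given the class identify $T$. They also asked how to use this fact when the disentangled features are not given and only noisy labels are available.

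The difficulty is circular. Independence holds within the clean classes, and we need $T$ to recover those classes. Moreover, different classes may need different decoupling maps, in which case no single preprocessing step can succeed.

We show that, for linear entanglement, it is enough for the independent sources to *exist*. Each observed noisy class is a mixture of the clean classes. We prove that no nontrivial linear combination of the clean classes is again a linear mixture of independent sources, provided the classes differ in enough directions. The clean classes can therefore be recognized among all linear combinations of the noisy ones. Throughout, the sources are sub-Gaussian and finite in number. Our main contributions are:

- We prove that an invertible $T$ is identifiable when every two classes have *informative rank* (Definition 2.2) above $35K^2$ (Theorem 4.4). The threshold does not depend on the dimension, the number of sources or the strength of the features. Rank $K-1$ is insufficient (Example 2).
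- We prove that rank above $54K^3$ identifies the clean classes without any labels (Theorem 4.5). This is an identifiability theorem for nonparametric mixtures of independent component analysis (ICA) models, including overcomplete ones.
- For square invertible mixing and a known bound on conditioning, we give an estimator that trains no classifier and searches for no neighbors. It is consistent above rank $35K^2$ and has error $O_P(N^{-1/2})$ above rank $11000K^2$ (Theorem 4.6).

### 1.1 Related Works

Under anchor-point or irreducibility conditions, the clean classes are extreme points among the combinations of the noisy ones (Blanchard et al., 2016; Katz-Samuels et al., 2019). We search the same combinations with a different criterion. Li et al. (2021) relax anchor points to sufficiently scattered posteriors. The recent finite-sample bounds of de Juan et al. (2026) contain a bias term that stays positive when anchor points are absent. These approaches do not cover posteriors that stay close to the class prior.

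Conditional independence does cover that case when the coordinates are known (Kruskal, 1977; Hall & Zhou, 2003; Allman et al., 2009). This is the route of Liu et al. (2023), the closest earlier work. It requires all classes to be product distributions in the same given coordinates. For a single distribution, the theory of unknown linear mixing is classical (Kagan et al., 1973; Comon, 1994). Khemakhem et al. (2020) treat nonlinear mixing, but they observe the variable that makes the sources independent. Mixtures of ICA models were proposed by Lee et al. (2000) and fitted nonparametrically by Zhu & Hunter (2019). We know of no earlier identifiability theorem for them with arbitrary class-dependent mixing matrices and nonparametric sources.

Our proofs draw on polynomial identity testing. Dvir & Shpilka (2007) and Kayal & Saraf (2009) showed that a vanishing sum of few products of linear forms has small rank. We use the quadratic bound of Saxena & Seshadhri (2013) as a black box. The idea of factoring out a small subspace on which groups of terms agree also comes from this literature.

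## 2 Preliminaries

We define the problem in Section 2.1 and the feature model in Section 2.2. Section 2.3 shows where existing approaches stop and why a rank condition is needed.

### 2.1 The Noise Transition Matrix

**Clean/Noisy distribution.** Let $X\in\mathbb R^d$ be the feature, and let $Y,\widetilde Y\in[K]$ be the clean and noisy labels, with $K\ge2$. Class $k$ has prior $p_k>0$ and feature distribution $P_k$. The noise is class-dependent: $\mathbb P(\widetilde Y=j\mid Y=k,X)=T_{kj}$. We observe $N$ independent copies of $(X,\widetilde Y)$.

For $z\in\mathbb C^d$, write $\langle a,z\rangle=\sum_\mu a_\mu z_\mu$. Let $F_k(z)=\mathbb E[e^{\langle X,z\rangle}\mid Y=k]$ and $\widetilde F_j(z)=\mathbb E[e^{\langle X,z\rangle}\mid \widetilde Y=j]$. With $\tilde p_j=\mathbb P(\widetilde Y=j)$,

$$\widetilde F_j=\sum_k\Gamma_{jk}F_k,\qquad \Gamma_{jk}=\frac{p_kT_{kj}}{\tilde p_j}.\tag{1}$$

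**Problem statement.** A *model* is a tuple $(p,T,P_1,\dots,P_K)$. We ask when the law of $(X,\widetilde Y)$ determines the model up to a permutation of the clean labels. This ambiguity is unavoidable, and the usual diagonal dominance of $T$ removes it. We measure estimation error by the minimum of $\sum_{k,j}|T_{kj}-\hat T_{kj}|/(2K)$ over row permutations of $\hat T$, denoted by $\mathsf{Error}(T,\hat T)$.

### 2.2 Entangled Features

**Definition 2.1 (Independent-source distribution).** A distribution on $\mathbb R^d$ is *independent-source* if it is the law of $AS=\sum_{i=1}^M S_ia_i$. Here $M$ is finite, $a_i\in\mathbb R^d$, and the $S_i$ are independent sub-Gaussian variables, not necessarily centered. It is *square* if $M=d$ and $A$ is invertible.

Sources may be discrete, continuous or constant. The family contains every Gaussian and is closed under adding independent Gaussian noise. We assume that each $P_k$ is independent-source, with its own unknown $M$, $A$ and source distributions.

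**Definition 2.2 (Informative rank).** The informative rank $r_{kl}$ of classes $k$ and $l$ is the smallest dimension of a subspace $V\subseteq\mathbb R^d$ such that $F_k(z)/F_l(z)$ depends only on the projection of $z$ onto $V$. We write $r=\min_{k\ne l}r_{kl}$.

Two lower bounds follow by taking the Hessian of $\log(F_k/F_l)$ near the origin.

- $r_{kl}\ge\operatorname{rank}(\Sigma_k-\Sigma_l)$, where $\Sigma_k$ is the covariance of $P_k$. Thus $r=d$ for almost every choice of covariances.
- If the two classes share a square mixing matrix, $r_{kl}$ is at least the number of sources whose two distributions are not translates of each other.

### 2.3 Failures on Entangled Features

**Example 1 (weak features with no common basis).** In class $k$, let $X=O_kS$ with $O_k$ orthogonal. Let the $d$ sources have density proportional to $(1+\delta_k\cos s)e^{-s^2/2}$, with distinct $\delta_k\in(0,1)$. Then $\Sigma_k=(1+\delta_ke^{-1/2})^{-1}I$, so $r=d$.

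As $\max_k\delta_k\to0$, the posterior $\mathbb P(Y=k\mid X)$ tends to $p_k$ uniformly. There are no anchor points, and no fixed similarity makes the labels clusterable. Whitening only rescales $X$. For generic $O_k$, no linear map decouples two classes at once. Nevertheless, our results identify $T$ whenever it is invertible and $d>35K^2$.

**Example 2 (rank $K-1$ is not enough).** This is the classical non-identifiability of binomial mixtures (Teicher, 1963). Let $d=K-1$ and $P_k=\mathrm{Bernoulli}(\theta_k)^{\otimes d}$ with distinct $\theta_k\in(0,1)$, so $r=K-1$. Let $T$ be invertible with positive entries, and take $\theta'\ne\theta$ close to $\theta$.

Point probabilities are polynomials of degree at most $K-1$ in the Bernoulli parameter. Lagrange interpolation therefore gives $P_k=\sum_lL_{kl}P'_l$, where $L\neq I$ is close to $I$ and has unit row sums. The equation $\operatorname{diag}(p')T'=L^\top\operatorname{diag}(p)T$ defines a valid model with the same law of $(X,\widetilde Y)$. The matrix $T'$ is close to $T$ but differs from it, since equality would force $L$ to be diagonal.

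**Example 3 (pure shifts).** Let $K=2$ and let $P_2$ be a nontrivial translate of $P_1$, so $r=1$. Any mixture of the two is obtained from $P_1$ by adding one two-valued source. The noisy classes are then independent-source themselves, and the data are consistent with $T=I$.

## 3 An Independence-Based Approach

Suppose that $T$ is invertible. By (1), row $b_k$ of $\Gamma^{-1}$ sums to one and satisfies $F_k=\sum_jb_{kj}\widetilde F_j$. Our approach searches for the signed combinations of noisy classes that pass a test of independence.

For $\beta\in\mathbb R^K$ with $\sum_j\beta_j=1$, let $F_\beta=\sum_j\beta_j\widetilde F_j$ and $\varphi_\beta(t)=F_\beta(\mathrm it)$. For a $d\times d$ matrix $W$ with columns $w_\mu$, define

$$D(\beta,W)=\sup_{t\in\mathbb R^d,\ |t|\le1}\Big|\varphi_\beta(Wt)-\prod_{\mu=1}^d\varphi_\beta(t_\mu w_\mu)\Big|.\tag{2}$$

This is a version of the characteristic-function criterion for ICA (Eriksson & Koivunen, 2003; Chen & Bickel, 2005), applied to a signed measure. If class $k$ is square with mixing matrix $A_k$, then $D(b_k,A_k^{-\top})=0$.

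Call a matrix *$\Lambda$-conditioned* if it and its inverse have operator norm at most $\Lambda$.

> **Algorithm 1: Estimating $T$ by Signed Recombination**
>
> **Input:** A noisy dataset of size $N$ and a bound $\Lambda$.
>
> *// Step 1: Summarize the noisy classes*
>
> Compute the label frequencies $\hat p_j$ and the empirical characteristic function of each noisy class. Substitute the latter into (2) to obtain $\hat D$.
>
> *// Step 2: Find $K$ independent-source combinations*
>
> Among $\Lambda$-conditioned $K\times K$ matrices $B$ with unit row sums, let $\hat B$ minimize $\max_k\min_W\hat D(B_{k\cdot},W)$. The inner minimum is over $\Lambda$-conditioned $W$.
>
> *// Step 3: Apply Bayes' rule*
>
> With $\hat\Gamma=\hat B^{-1}$, set $\hat T_{kj}=\hat p_j\hat\Gamma_{jk}\big/\sum_{j'}\hat p_{j'}\hat\Gamma_{j'k}$.
>
> **Output:** $\hat T$.

The algorithm can only work if no other combination passes the test. Proving this is the subject of the next section.

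## 4 Theoretical Guarantees

The argument has three steps:

(a) Any linear relation among functions of independent-source form contains two terms whose ratio has low rank.

(b) The clean classes are therefore the only such functions in their span.

(c) The same holds to first order, which gives the parametric rate.

Step (a) is the main difficulty. All proofs are in Appendix A.

### 4.1 Linear Relations Force Low Rank

**Definition 4.1 (Ridge product).** A *ridge product* is a function $G(z)=\prod_{i=1}^Mf_i(\langle a_i,z\rangle)$ on $\mathbb C^d$ with $a_i\in\mathbb R^d$. Each $f_i$ is a quotient of two nonzero entire functions that have order at most 2 and are real on the real line. We write $V(G)$ for the orthogonal complement of $\{w\in\mathbb R^d:\partial_wG\equiv0\}$, and set $\operatorname{rk}G=\dim V(G)$.

Ridge products are closed under products, quotients, nonzero real multiples, real translations and invertible real linear maps. Also $\operatorname{rk}(GG')\le\operatorname{rk}G+\operatorname{rk}G'$. Each $F_k$ is a ridge product, and $r_{kl}=\operatorname{rk}(F_k/F_l)$.

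Merge the factors that have parallel $a_i$. By Hadamard's factorization theorem, a factor with no zeros or poles is, up to sign, the exponential of a real polynomial of degree at most 2. This gives the normal form

$$G(z)=\pm e^{q(z)}\prod_{a\in\mathcal A(G)}f_a(\langle a,z\rangle).\tag{3}$$

Here the *exponent* $q$ is a real polynomial of degree at most 2, and each $f_a$ has a zero or a pole. The finite set $\mathcal A(G)$ of *singular directions* consists of the normals to the zero and polar hyperplanes of $G$, with one vector fixed for each direction.

We use the following published result.

**Lemma 4.2 (Rank bound; Saxena & Seshadhri, 2013).** *Let $h_1+\dots+h_s=0$, where each $h_i$ is a nonzero real multiple of a product of the same number of real linear forms. Suppose that no linear form divides every $h_i$ and that no proper nonempty subsum vanishes. Then the linear forms that occur span a space of dimension less than $3s^2$.*

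Moment generating functions typically have infinitely many zero hyperplanes, and they also have zero-free factors, so Lemma 4.2 does not apply directly. We find one complex point through which many of the hyperplanes that distinguish the terms pass. The lowest-order Taylor terms at that point form a polynomial identity, to which the lemma does apply.

**Theorem 4.3 (A low-rank pair).** *Let $G_1,\dots,G_m$ be ridge products with $G_1+\dots+G_m=0$. There are indices $k\ne l$ and a subspace $V$ of dimension at most $5m(m-1)$, spanned by singular directions of the $G_i$, such that:*

1. *$\mathcal A(G_k/G_l)\subseteq V$;*
2. *the exponent of $G_k/G_l$ is constant on some complex translate of $V^\perp$.*

*In particular, $\operatorname{rk}(G_k/G_l)\le10m(m-1)$.*

### 4.2 One Noisy Label Identifies the Transition Matrix

**Theorem 4.4.** *Let $P_1,\dots,P_K$ be independent-source with $r>35K^2$.*

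1. *The functions $F_1,\dots,F_K$ are linearly independent, and every ridge product in their real span is a multiple of a single $F_k$.*
2. *Let $T$ be invertible. Every $K$-class model with independent-source classes and the same law of $(X,\widetilde Y)$ equals the true model, up to a permutation of the clean labels.*

The competing model in part 2 need not satisfy any rank or invertibility condition. By Example 2, the best possible threshold is at least linear in $K$.

### 4.3 The Clean Classes Are Identifiable without Labels

**Theorem 4.5.** *Let $P_1,\dots,P_K$ be independent-source with $r>54K^3$. Then $\sum_kp_kP_k$ has no other representation as a mixture of at most $K$ independent-source distributions, apart from reordering. Consequently, $T$ is identifiable up to a row permutation even when it is singular.*

The theorem uses only the law of $X$. Under its assumptions, the clean posterior $\mathbb P(Y\mid X)$ is therefore determined up to relabeling even if the noise is instance-dependent. We do not claim that an instance-dependent matrix $T(X)$ is identified.

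### 4.4 The Estimator Is Root-$N$ Consistent

**Theorem 4.6.** *Fix a model in which every class is square and $T$ is invertible. Suppose that $\Gamma$ and all the mixing matrices are $\Lambda$-conditioned. As $N\to\infty$, Algorithm 1 satisfies the following.*

1. *If $r>35K^2$, then $\mathsf{Error}(T,\hat T)\to0$ in probability.*
2. *If $r>11000K^2$, then $\mathsf{Error}(T,\hat T)=O_P(N^{-1/2})$.*

**Remark 4.7.** The exponent $1/2$ is the one available when clean labels are also observed. It is attained although the source distributions are unknown, and although the mixing matrices are not identifiable when several sources are Gaussian. The constant in the $O_P$ bound depends on the model, and we do not bound it. We have not optimized the numerical thresholds.

## 5 Conclusions

Independent sub-Gaussian sources identify an invertible label noise transition matrix even when they are hidden by unknown, class-dependent linear maps. What matters for identification is the number of directions in which the classes differ, and more than $35K^2$ suffice regardless of their strength.

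Several questions remain open. The best threshold lies between order $K$ and order $K^2$. Our proof needs sub-Gaussian tails. Step 2 of Algorithm 1 is a nonconvex search, and we give neither a running-time guarantee nor an empirical evaluation.

## Appendix

- Section A.1 studies restrictions of ridge products to affine subspaces.
- Section A.2 proves the low-rank pair theorem.
- Sections A.3 and A.4 prove the two identifiability theorems.
- Sections A.5 and A.6 prove the guarantees for Algorithm 1.

## A Theorems

### A.1 Restrictions of Ridge Products

We use the same symbol for a real subspace and its complexification. Translates are taken in $\mathbb C^d$.

If $\partial_wG\equiv0$, then every zero or polar hyperplane of $G$ is parallel to $w$, so $w\perp\mathcal A(G)$. For $w\perp\mathcal A(G)$, equation (3) gives $\partial_w\log G=\partial_wq$. Hence

$$V(G)=\operatorname{span}\mathcal A(G)+\operatorname{span}\{\nabla q(x):x\in\mathbb R^d\}.\tag{4}$$

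**Generic translates.** Fix a real subspace $U$ and finitely many ridge products. Their factors have zeros and poles on countably many hyperplanes. For $x\in\mathbb R^d$, call $E=x+U^\perp$ *generic* if:

- none of these hyperplanes contains $E$;
- distinct hyperplanes with normals outside $U$ have distinct intersections with $E$.

Almost every $x$ gives a generic translate. The first condition only requires $x$ to avoid the hyperplanes. For the second, let $\ell$ and $\ell'$ be affine equations of two distinct hyperplanes. Their intersections with $E$ agree only if $\ell-\lambda\ell'$ vanishes on $E$, where $\lambda$ is determined by their linear parts on $U^\perp$. Since $\ell-\lambda\ell'\not\equiv0$, this excludes a null set of $x$.

On a generic translate, $G|_E$ is again a ridge product. Hyperplanes with normals in $U$ miss $E$. For every other hyperplane $H$, the order of $G|_E$ along $H\cap E$ equals the order of $G$ along $H$.

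**Lemma A.1.** *Let $G$ be a ridge product with exponent $q$.*

1. *If $\mathcal A(G)\subseteq V$ and $q$ is constant on a translate of $V^\perp$, then $\operatorname{rk}G\le2\dim V$.*
2. *If $E$ is a generic translate of $U^\perp$, then $\operatorname{rk}G\le\operatorname{rk}(G|_E)+2\dim U$.*

*Proof.* Suppose that $\mathcal A(G)\subseteq V$, and that for every $w\in V^\perp$ the function $\partial_wq$ vanishes on a fixed affine subspace of codimension $c$. The affine functions vanishing there form a space of complex dimension $c$. So the linear map $w\mapsto\partial_wq$ has rank at most $c$ on $V^\perp$. This map is defined over the reals, and $\partial_wG\equiv0$ on its kernel. Therefore $\operatorname{rk}G\le\dim V+c$.

Part 1 is the case $c=\dim V$.

For part 2, take $V=U+V(G|_E)$ and $c=\dim U$. If $a\in\mathcal A(G)$ lies outside $U$, its projection onto $U^\perp$ is a singular direction of $G|_E$ by genericity. Thus $\mathcal A(G)\subseteq V$. For $w\in V^\perp$, we have $\partial_wq=\partial_w\log G=0$ on $E$. ∎

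### A.2 Proof for Theorem 4.3

We use two classical facts.

- **Rado's theorem** (Rado, 1942). Finitely many subsets of a vector space have linearly independent representatives if the union of any $j$ of them spans at least $j$ dimensions.
- **Borel's lemma.** The functions $e^{q_1},\dots,e^{q_s}$ on a complex affine space are linearly independent if the $q_i$ are polynomials with nonconstant pairwise differences.

**Step 1: Choose the hyperplanes.** For a pair $e=\{k,l\}$, let $\mathcal A_e=\mathcal A(G_k/G_l)$. For a set $\mathcal E$ of pairs, let $U(\mathcal E)$ be the span of $\bigcup_{e\in\mathcal E}\mathcal A_e$. Choose $\mathcal E_0$ to maximize

$$10|\mathcal E|-\dim U(\mathcal E),$$

and put $U=U(\mathcal E_0)$. Maximality has three consequences.

- Comparison with the empty set gives $\dim U\le10|\mathcal E_0|$.
- A pair $e$ lies in $\mathcal E_0$ exactly when $\mathcal A_e\subseteq U$. This defines an equivalence relation on $[m]$, because the singular directions of a product are among those of its factors. Call its classes *groups*.
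- For any $\mathcal E$ disjoint from $\mathcal E_0$, we have $\dim U(\mathcal E\cup\mathcal E_0)-\dim U\ge10|\mathcal E|$.

Apply Rado's theorem in $\mathbb R^d/U$ to ten copies of each $\mathcal A_e$ with $e\notin\mathcal E_0$. We obtain ten directions from each such $\mathcal A_e$, and all the chosen directions are jointly linearly independent modulo $U$. For each direction chosen for $e=\{k,l\}$, pick a hyperplane with that normal along which $G_k$ and $G_l$ have different orders.

Let $V$ be the span of $U$ and the chosen directions. Then $\dim V\le10\binom m2=5m(m-1)$.

Fix a generic translate $E$ of $U^\perp$, and let $L$ be its intersection with all the chosen hyperplanes. By the independence of their normals modulo $U$, the set $L$ is a nonempty complex translate of $V^\perp$.

Suppose, for a contradiction, that no pair satisfies conditions 1 and 2 of the theorem with this $V$.

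**Step 2: Choose the point.** In each group $C$, select one term and call it $R_C$. For $k\in C$, the singular directions of $G_k/R_C$ lie in $U$. On $E$ we therefore have $G_k=\lambda_ke^{q_k}R_C$, with a nonzero constant $\lambda_k$ and a polynomial $q_k$. The relation becomes

$$\sum_Cu_CR_C=0\quad\text{on }E,\qquad u_C=\sum_{k\in C}\lambda_ke^{q_k}.\tag{5}$$

Distinct $k,l\in C$ satisfy condition 1, so they violate condition 2. Hence $q_k-q_l$ is nonconstant on $L$. By Borel's lemma, $u_C$ is not identically zero on $L$. Choose $z_0\in L$ with $u_C(z_0)\ne0$ for every $C$.

**Step 3: Pass to a polynomial identity.** For $y\in U^\perp$ near zero,

$$u_C(z_0+y)R_C(z_0+y)=v_C(y)\prod_{H\ni z_0}\langle a_H,y\rangle^{\operatorname{ord}_HR_C},$$

where $v_C$ is holomorphic and $v_C(0)\ne0$. The product runs over the finitely many zero and polar hyperplanes through $z_0$, and $a_H$ is the normal of $H$. By genericity, the forms $\langle a_H,\cdot\rangle$ are nonzero and pairwise non-proportional on $U^\perp$. They have real coefficients.

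Multiply (5) by a common product of these forms so that all powers become nonnegative. Let $h_C$ be the resulting product of linear forms for group $C$. The lowest-degree homogeneous part of the identity is

$$\sum_{C:\ \deg h_C\text{ minimal}}v_C(0)\,h_C=0.$$

So these real polynomials are linearly dependent over $\mathbb C$, and hence over $\mathbb R$. Take a minimal dependent subset, of size $s\ge2$, and divide its members by their greatest common divisor.

Consider any two groups in this subset. The ten hyperplanes chosen for their two selected terms pass through $z_0$, and the two terms have different orders along each of them. The corresponding forms therefore survive the division. The forms obtained from all pairs are jointly independent on $U^\perp$, so the remaining forms span at least $10\binom s2=5s(s-1)$ dimensions.

If $s=2$, the two polynomials are proportional and no form survives, a contradiction. If $s\ge3$, then $5s(s-1)>3s^2$, which contradicts Lemma 4.2.

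Thus some pair satisfies conditions 1 and 2. The bound on its rank follows from Lemma A.1(1). ∎

### A.3 Proof for Theorem 4.4

**Part 1.** A nontrivial linear relation among the $F_k$ would give $r\le10K(K-1)$ by Theorem 4.3. So the $F_k$ are linearly independent.

Suppose that $G=\sum_lc_lF_l$ is a ridge product and that at least two coefficients are nonzero. This is a relation with at most $K+1$ terms, so two of them have a ratio of rank at most $10K(K+1)$. Since $r$ is larger than this, the two terms are $G$ and some $c_kF_k$.

Let $U=V(G/F_k)$, and let $E$ be a generic translate of $U^\perp$. On $E$ we have $G=\lambda F_k$ for a real constant $\lambda$. Hence

$$(c_k-\lambda)F_k+\sum_{l\ne k}c_lF_l=0\quad\text{on }E.$$

Some $c_l$ with $l\ne k$ is nonzero, so this is a nontrivial relation among at most $K$ ridge products on $E$. By Theorem 4.3, two of the restricted $F_l$ have a ratio of rank at most $10K(K-1)$. Lemma A.1(2) now gives

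$$r\le10K(K-1)+20K(K+1)=30K^2+10K\le35K^2,$$

a contradiction.

**Part 2.** Let $(p',T',P'_1,\dots,P'_K)$ be a competing model. Then

$$\sum_kp_kT_{kj}F_k=\sum_kp'_kT'_{kj}F'_k\qquad\text{for every }j.\tag{6}$$

Since $T$ is invertible, the left sides span the $K$-dimensional space generated by the $F_k$. The $K$ functions $F'_k$ must therefore be a basis of the same space.

By part 1, each $F'_k$ is a multiple of some $F_l$. The multiple is one, as evaluation at zero shows. After a permutation, $F'_k=F_k$ for all $k$. Linear independence in (6) gives $p'_kT'_{kj}=p_kT_{kj}$. Summing over $j$ gives $p'=p$, and hence $T'=T$. ∎

### A.4 Proof for Theorem 4.5

**Lemma A.2.** *Let ridge products $G_1,\dots,G_m$ sum to zero, with no proper nonempty subsum vanishing. Then every ratio $G_k/G_l$ has rank at most $g(m)=20\sum_{j=3}^mj(j-1)\le\frac{20}3m^3$.*

*Proof.* We use induction on $m$. For $m=2$, the ratio is constant.

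For $m\ge3$, Theorem 4.3 gives a pair, say $G_1$ and $G_2$, for which $U=V(G_1/G_2)$ has dimension at most $10m(m-1)$. Choose a generic translate $E$ of $U^\perp$ on which no proper nonempty subsum vanishes identically. Almost every real translate has this property, since a nonzero meromorphic function is finite and nonzero at almost every real point.

On $E$, the functions $G_1$, $G_2$ and $G_1+G_2$ are nonzero multiples of each other. Merging the first two terms gives a relation with $m-1$ terms and no vanishing proper subsum. By induction, all ratios have rank at most $g(m-1)$ on $E$. Lemma A.1(2) adds at most $20m(m-1)$. ∎

Now suppose that $\sum_{k\le K}p_kF_k-\sum_{k\le K'}p'_kF'_k=0$, with $K'\le K$ and positive weights. Split this relation into minimal vanishing subsums.

Evaluation at zero shows that each subsum contains at least one true term and at least one competing term. Each has at most $2K$ terms, and $g(2K)\le54K^3<r$. By Lemma A.2, each therefore contains exactly one true term.

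It follows that there are $K$ subsums. Since $K'\le K$, each contains exactly one competing term. After reordering, $p_kF_k=p'_kF'_k$, so $p_k=p'_k$ and $P_k=P'_k$.

Finally, the $F_k$ are linearly independent by Theorem 4.4(1). Equation (6) then determines $T$. ∎

### A.5 A First-Order Version of the Rank Bound

Write $\Delta_su(z)=u(z+s)-u(z)$. For $I\subseteq[d]$, let $\mathbb R^I$ be the corresponding coordinate subspace.

**Lemma A.3.** *Let $R=11000K^2$. Consider at least one and at most $K-1$ ridge products $G_l$, with $\operatorname{rk}G_l>R$ and $\operatorname{rk}(G_l/G_{l'})>R$ for $l\ne l'$. Let $u=\sum_lc_lG_l$ with nonzero real $c_l$. Then there are a partition $[d]=I\cup J$ and vectors $s_1,s_3\in\mathbb R^I$ and $s_2,s_4\in\mathbb R^J$ such that*

$$\Delta_{s_1}\Delta_{s_2}\Delta_{s_3}\Delta_{s_4}u\not\equiv0.$$

*Proof.* Write each $G_l$ in the form (3), with factors $f_{l,a}$ and exponent $q_l$. Let $Q_l$ be the Hessian of $q_l$. Put $c=1280K^2$, so that $5m(m-1)\le c$ for all $m\le16(K-1)$.

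**Choice of the partition.** For each $l$, choose $R$ coordinates onto which $V(G_l)$ projects surjectively. Assign each coordinate to $I$ or $J$ by a fair coin. By Hoeffding's inequality, with probability at least $1-2Ke^{-R/8}>0$, each chosen set has at least $R/4$ coordinates on each side. Fix such a partition. Writing $\pi_Z$ for orthogonal projection onto $Z$, we have

$$\dim\pi_ZV(G_l)\ge R/4>2c+1\quad\text{for all }l\text{ and all }Z\in\{\mathbb R^I,\mathbb R^J,\mathbb R^d\}.\tag{7}$$

**Choice of the shifts.** For $\epsilon,\epsilon'\in\{0,1\}^4$, put $\sigma=\sum_i(\epsilon_i-\epsilon'_i)s_i$. As the $s_i$ vary, $\sigma$ ranges over a subspace $Z$. This subspace is $\{0\}$ if $\epsilon=\epsilon'$, and otherwise it is one of the three in (7). For almost every choice of the $s_i$, the following hold for all $\epsilon,\epsilon',l,l'$.

(i) If $a\in\mathcal A(G_l)$ is not orthogonal to $Z$, then $f_{l,a}(\cdot+\langle a,\sigma\rangle)$ and $f_{l',a}$ have disjoint sets of zeros and poles. An absent factor is read as 1.

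(ii) If $V$ is spanned by directions in $\bigcup_l\mathcal A(G_l)$ and $Q_l\sigma\in V$, then $Q_lZ\subseteq V$.

Indeed, (i) excludes countably many values of each nonzero linear function $\langle a,\sigma\rangle$. Condition (ii) excludes finitely many proper subspaces. Fix such shifts.

**The contradiction.** Suppose that the fourfold difference vanishes. It is a sum of at most $16(K-1)$ ridge products of the form $\pm c_lG_l(z+\sum_i\epsilon_is_i)$. Theorem 4.3 gives a subspace $V$ with $\dim V\le c$ and two distinct terms, indexed by $(l,\epsilon)$ and $(l',\epsilon')$. Up to a translation and a constant factor, their ratio is

$$\rho(z)=G_l(z+\sigma)/G_{l'}(z),$$

and $\operatorname{rk}\rho\le2c$.

By (i), each $a\in\mathcal A(G_l)$ that is not orthogonal to $Z$ is a singular direction of $\rho$, and so lies in $V$. The other factors of $G_l$ are unchanged by the shift. Therefore

$$\frac{G_l(z+\sigma)}{G_l(z)}=e^{\langle Q_l\sigma,z\rangle}\,\psi(\pi_Vz)\tag{8}$$

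for some meromorphic $\psi$. This function has rank at most $c+1$.

If $l\ne l'$, dividing $\rho$ by (8) gives $\operatorname{rk}(G_l/G_{l'})\le3c+1<R$, a contradiction.

If $l=l'$, then $Z\ne\{0\}$ and $\rho$ equals (8). For $w\in V^\perp$, we have $\partial_w\log\rho=\langle Q_l\sigma,w\rangle$. This constant is zero by condition 2 of Theorem 4.3. So $Q_l\sigma\in V$, and (ii) gives $Q_lZ\subseteq V$. By (4),

$$V(G_l)\subseteq\operatorname{span}\mathcal A(G_l)+\operatorname{range}Q_l+\mathbb R\nabla q_l(0).$$

The projection of the first summand onto $Z$ lies in $\pi_ZV$, so it has dimension at most $c$. The projection of the second has dimension $\operatorname{rank}(\pi_ZQ_l)=\operatorname{rank}(Q_l\pi_Z)\le c$. Hence $\dim\pi_ZV(G_l)\le2c+1$, which contradicts (7). ∎

### A.6 Proof for Theorem 4.6

Let $\mathcal B=\{\beta:\sum_j\beta_j=1,\ |\beta|\le\Lambda\}$, and let $\mathcal W$ be the set of $\Lambda$-conditioned $d\times d$ matrices. Both sets are compact, and $D$ is continuous on $\mathcal B\times\mathcal W$. Put $D_*(\beta)=\min_{W\in\mathcal W}D(\beta,W)$.

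**Step 1: The zeros of $D_*$ are exactly $b_1,\dots,b_K$.** Each $b_k$ is a zero by Section 3.

Conversely, suppose that $D(\beta,W)=0$. Analytic continuation gives $F_\beta(Wz)=\prod_\mu F_\beta(z_\mu w_\mu)$ on $\mathbb C^d$. Each factor is a real entire function of order at most 2 with value one at zero. So $F_\beta$ is a ridge product. By Theorem 4.4(1), $F_\beta=F_k$ for some $k$. The $\widetilde F_j$ are linearly independent, so $\beta=b_k$.

**Step 2: Consistency.** The functions $e^{\mathrm i\langle t,x\rangle}\mathbf 1\{\tilde y=j\}$, for $|t|\le\Lambda$, are Lipschitz in $t$ with a square-integrable Lipschitz constant. Their real and imaginary parts form Donsker classes (van der Vaart, 1998, Example 19.7). Every $\tilde p_j$ is positive, so

$$\zeta_N:=\sup_{\mathcal B\times\mathcal W}|\hat D-D|=O_P(N^{-1/2}).$$

The matrix $\Gamma^{-1}$ is feasible in Step 2 of Algorithm 1. Hence every row $\hat b$ of $\hat B$ satisfies $D_*(\hat b)\le2\zeta_N$. By compactness and Step 1, the distance from each row to $\{b_1,\dots,b_K\}$ tends to zero in probability.

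The rows of $\hat B$ are at least $\sqrt2/\Lambda$ apart, because $\|\hat B^{-1}\|\le\Lambda$. They therefore approach different $b_k$. Step 3 of Algorithm 1 is a smooth map near the true values and respects relabeling. This proves part 1.

**Step 3: Linear growth.** For part 2, it now suffices to show that

$$D_*(\beta)\ge\kappa\min_k|\beta-b_k|\quad\text{on }\mathcal B,\ \text{ for some }\kappa>0.\tag{9}$$

Suppose that (9) fails. There are then $\beta_n\in\mathcal B$ and $W_n\in\mathcal W$ with $\delta_n:=\min_k|\beta_n-b_k|>0$ and $D(\beta_n,W_n)=o(\delta_n)$. By compactness and Step 1, we may pass to a subsequence along which

$$\beta_n\to b_k,\qquad W_n\to W,\qquad(\beta_n-b_k)/\delta_n\to\eta,$$

where $D(b_k,W)=0$, $|\eta|=1$ and $\sum_j\eta_j=0$.

Put $c=\Gamma^\top\eta$ and $u=\sum_lc_lF_l/F_k$. Then $c\ne0$ and $\sum_lc_l=0$, so $c_l\ne0$ for some $l\ne k$. Uniformly for real $x$ near zero,

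$$\log\varphi_{\beta_n}(x)-\log\varphi_{b_k}(x)=\delta_nu(\mathrm ix)+o(\delta_n).\tag{10}$$

Fix any partition $[d]=I\cup J$ and small vectors $s_1,s_3\in\mathbb R^I$ and $s_2,s_4\in\mathbb R^J$.

Near zero, $\log\varphi_{b_k}(Wt)$ is a sum of functions of single coordinates of $t$. Each such function is unchanged by one of the shifts $s_1,s_2$. Hence $\Delta_{Ws_1}\Delta_{Ws_2}\log\varphi_{b_k}=0$.

The functions $\varphi_{\beta_n}$ are uniformly close to one near zero. By (2), $\log\varphi_{\beta_n}(W_nt)$ is also such a sum, up to an error $O(D(\beta_n,W_n))$. Hence $\Delta_{W_ns_3}\Delta_{W_ns_4}\log\varphi_{\beta_n}=o(\delta_n)$.

Apply all four differences to (10), divide by $\delta_n$, and let $n\to\infty$. We obtain

$$\Delta_{Ws_1}\Delta_{Ws_2}\Delta_{Ws_3}\Delta_{Ws_4}\big[u(\mathrm i\,\cdot)\big]=0\quad\text{near zero}.$$

Analytic continuation in the base point and in the shifts shows that $\Delta_{s_1}\Delta_{s_2}\Delta_{s_3}\Delta_{s_4}[u(W\,\cdot)]\equiv0$. This holds for every partition and all shifts in the corresponding coordinate subspaces.

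The constant term $c_k$ of $u$ does not affect these differences. We may therefore apply Lemma A.3 to $G_l(z)=F_l(Wz)/F_k(Wz)$, for those $l\ne k$ with $c_l\ne0$. Its rank assumptions hold because $r>11000K^2$, and its conclusion contradicts the identity above. This proves (9).

Finally, (9) and Step 2 show that, after a row permutation, each row of $\hat B$ is within $2\zeta_N/\kappa$ of the corresponding $b_k$, with probability tending to one. The label frequencies also converge at rate $N^{-1/2}$. Therefore $\mathsf{Error}(T,\hat T)=O_P(N^{-1/2})$. ∎
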